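\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Local Conditions for Exact Recovery in\\ Heterogeneous Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the heterogeneous stochastic block model, community $k$ has its own size $n_k$ and edge probability $p_k$, and different communities are joined with probability $q$. Existing guarantees for convex recovery compare the weakest community with the noisiest one and contain a term in $\log n$. We remove both features. A semidefinite program whose only input is the graph recovers all communities if $n_k^2(p_k-q)^2\ge Cnq(1-q)$ for each $k$ and $\sum_k n_k\exp\big(-c\,n_k(p_k-q)^2/(p_k(1-q))\big)\to0$. If the parameters are known, a sequence of semidefinite programs replaces $n$ by the number of nodes in communities no stronger than the $k$th. The second condition alone suffices for an exhaustive search. When the $p_k$ are bounded away from one, it is also necessary, up to the constant $c$ and the omission of one term of the sum. Our conditions are strictly weaker than those of the main theorem of Jalali, Han, Dumitriu and Fazel. We also show that their program can fail under their conditions, so that a change of program is needed.
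\end{abstract}

\section{Introduction}

The communities of a large network seldom live on one scale. A few dozen tightly linked nodes may sit next to a sparse group that covers half of the graph. A useful recovery guarantee for such a network should judge each community by its own size and density. In particular, a small community should not become harder to find because a large one has become denser.

Jalali, Han, Dumitriu and Fazel \cite{JHDF} took a step in this direction by stating conditions in terms of the relative density of each community. Their conditions still tie different communities together in several ways. In this paper we remove these ties, and we show that one sum with a term per community governs whether exact recovery is possible.

\subsection{The Heterogeneous Stochastic Block Model and Exact Recovery}

The nodes $\{1,\dots,n\}$ are divided into $r\ge2$ hidden communities $V_1,\dots,V_r$ of sizes $n_k\ge2$. Pairs of distinct nodes are joined independently, with probability $p_k$ inside $V_k$ and with probability $q<\min_kp_k$ otherwise. Edges of the second kind are called ambient. All parameters may depend on $n$. Exact recovery means computing the partition from the adjacency matrix $A$ with probability tending to one. As in \cite{JHDF}, we write
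\[
\rho_k=n_k(p_k-q),\qquad \sigma_k^2=n_kp_k(1-p_k),\qquad \sigma_0^2=nq(1-q),
\]
and call $\rho_k$ the \emph{relative density} of $V_k$. The subscripts $\min$ and $\max$ refer to $k=1,\dots,r$.

\subsection{Related Work}

\begin{enumerate}
\item \textbf{Convex recovery with unequal densities.} Building on Chen and Xu \cite{CX}, the paper \cite{JHDF} studies the program
\begin{equation}\label{eq:old}
\max\ \ip{A}{Y}\quad\text{subject to}\quad \|Y\|_\star\le n,\quad \textstyle\sum_{ij}Y_{ij}=\sum_kn_k^2,\quad 0\le Y_{ij}\le1,
\end{equation}
where $\|\cdot\|_\star$ is the nuclear norm. Its Theorem 1 asserts exact recovery when, for some $\alpha>0$,
\begin{equation}\label{eq:oldcond}
\rho_k^2\gtrsim\sigma_k^2\log n_k,\quad
\frac{(p_{\min}-q)^2}{q(1-q)}\gtrsim\frac{\log n_{\min}}{n_{\min}},\quad
\rho_{\min}^2\gtrsim\max\{\sigma_{\max}^2,\sigma_0^2,\log n\},\quad
\sum_kn_k^{-\alpha}=o(1).
\end{equation}
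This allows a few communities of size $\sqrt{\log n}$. Yan, Sarkar and Cheng \cite{YSC} and Pirinen and Ames \cite{PA} analyze versions of the normalized relaxation of Peng and Wei \cite{PW}. They allow general block matrices, which we do not. In our model, both require $n_{\min}(p_{\min}-q)\gtrsim\max\{\log n,\ \max_k\sqrt{np_k(1-p_k)},\ \sigma_0\}$. Whether the normalized relaxation reaches size $\sqrt{\log n}$ is left open in \cite[Section 2.2.2]{PA}.

\item \textbf{Peeling.} Ailon, Chen and Xu \cite{ACX} proposed removing large communities first, assuming a gap in the sizes. Mukherjee, Peng and Zhang \cite{MPZ} and Zurek and Chen \cite{ZC} dispensed with the gap. These guarantees are stated through one internal probability $p$, and they lose logarithmic factors in the spectral condition.

\item \textbf{Sharp constants.} Exact thresholds are known for a bounded number of communities of linear size \cite{AS}. Semidefinite programs attain them when the $p_k$ are equal \cite{HWX,PeW}; see \cite{GFL} for logarithmically many communities, and \cite{GP} for a failure when $p_1\ne p_2$. We do not seek sharp constants.

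\item \textbf{Counting subgraphs.} When the $p_k$ are equal and the communities are smaller than $\sqrt n$, counts of paths or dense subgraphs can succeed below the spectral threshold \cite{CMSW,GD}. G\"osgens and Dreveton \cite{GD} recover communities of any growing size in this way when $q$ is small enough. These results and ours do not imply each other.
\end{enumerate}

\subsection{This paper}

Define
\begin{equation}\label{eq:Psi}
I_k=\frac{n_k(p_k-q)^2}{p_k(1-q)},\qquad \Psi(c)=\sum_{k=1}^rn_ke^{-cI_k}.
\end{equation}
Up to constants, $I_k$ is $n_k$ times the squared Hellinger distance between Bernoulli laws with means $p_k$ and $q$. It measures how well the edges of one node reveal whether that node belongs to $V_k$. We prove the following.
\begin{itemize}
\item One semidefinite program, given no parameters, succeeds if $\rho_{\min}^2\gtrsim\sigma_0^2$ and $\Psi(c)\to0$ (Theorem \ref{thm:one}). Both conditions follow from \eqref{eq:oldcond}. The terms $\sigma_{\max}^2$ and $\log n$ are gone, and so is the condition pairing $p_{\min}$ with $n_{\min}$.
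\item With known parameters, a polynomial-time algorithm needs each community to overcome only the ambient noise from communities no stronger than itself (Theorem \ref{thm:peel}). These conditions do not involve $n$.
\item Without a limit on running time, $\Psi(c)\to0$ is enough (Theorem \ref{thm:hard}).
\item If the $p_k$ are bounded away from one, this condition is necessary up to the constant and one term of the sum (Theorem \ref{thm:imp}).
\item The program \eqref{eq:old} can fail under \eqref{eq:oldcond} (Proposition \ref{prop:fail} and Example \ref{ex:counter}). Thus Theorems 1 and 2 of \cite{JHDF} do not hold as stated. Our proofs use no result of that paper.
\end{itemize}

\subsection{Examples}

A triple $(s,p,m)$ denotes $m$ communities of size $s$ and internal probability $p$. We ignore rounding, and $K$ is a large constant. The computations are in Appendix \ref{app:ex}.

\begin{example}[two scales]\label{ex:counter}
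Take $(n^{1/3},\frac12,1)$, $(n-n^{1/3},n^{-1/2},1)$ and $q=1/n$. The hypotheses of both convex recovery theorems of \cite{JHDF} hold with a power of $n$ to spare. Nevertheless \eqref{eq:old} fails with high probability. Theorem \ref{thm:one} applies.
\end{example}

\begin{example}[tiny communities]\label{ex:tiny}
Take $q=\log n/n$ and $(K\sqrt{\log n},\frac12,m)$. Divide the other nodes into arbitrary communities with $\rho_k\ge K\log n$. Theorem \ref{thm:one} applies for all $m\le e^{\sqrt{\log n}}$. The conditions \eqref{eq:oldcond} would require $m$ to be polylogarithmic and every community to have $\sigma_k^2=O(\log n)$. If instead $q=O(1/n)$, a bounded number of the communities may have sizes that grow arbitrarily slowly.
\end{example}

\begin{example}[a dense graph with all scales]\label{ex:dense}
Take $q=\frac12$, arbitrary $p_k\in[\frac34,1]$, and $n_k=m+Kk$ for $k=1,\dots,r$, where $m\to\infty$ arbitrarily slowly. There can be order $\sqrt n$ communities, with sizes running from about $m$ to order $\sqrt n$ and no gap. Theorem \ref{thm:peel} recovers all of them. A logarithmic loss in the spectral condition would rule out even the largest.
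\end{example}

\section{Main Results}

Put $\delta_k=p_k-q$. We write $\one_S$ for the indicator vector of a set $S$, $J$ for the all-ones matrix, and $X\ge0$ for entrywise nonnegativity. Node $i$ has degree $d_i$ and has $e(i,S)$ neighbors in $S$. The smallest degree is $d_{\min}$. Let
\[
X_S=\frac{\one_S\one_S^T}{|S|},\qquad X^\star=\sum_kX_{V_k},\qquad Y^\star=\sum_k\one_{V_k}\one_{V_k}^T .
\]

\subsection{Convex Recovery}

Our first program charges each node according to the square root of its own degree.
\begin{equation}\label{eq:sdp}
\boxed{\begin{array}{ll}
\multicolumn{2}{l}{\textbf{Convex Recovery}}\\[3pt]
\text{maximize}&\ip{A}{X}-\sum_iw_iX_{ii},\qquad w_i=100\sqrt{d_i\,(1-d_{\min}/n)},\\[3pt]
\text{subject to}&X\succeq0,\quad X\ge0,\quad X\one=\one .
\end{array}}
\end{equation}
The feasible set comes from \cite{PW}. With one tuned weight for all nodes, \eqref{eq:sdp} is the program of \cite{YSC}, where a weight of the order of the square root of the average degree is suggested. A common weight has to exceed the noise of every community while staying below every relative density. Separate weights avoid this conflict.

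\begin{theorem}\label{thm:one}
There are absolute constants $C,c>0$ such that, if
\[
\rho_k^2\ge C\,nq(1-q)\qquad\text{for all }k,
\]
then $X^\star$ is the unique solution of \eqref{eq:sdp} with probability at least $1-C\,\Psi(c)$.
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem \ref{thm:one} covers the whole range \eqref{eq:oldcond}. Since $p(1-q)\le p(1-p)+q(1-q)+(p-q)^2$,
\[
\frac1{I_k}\le\frac{\sigma_k^2}{\rho_k^2}+\frac{q(1-q)}{n_k\delta_k^2}+\frac1{n_k}.
\]
Suppose \eqref{eq:oldcond} holds with implied constant $K$. Then $n_{\min}\to\infty$, and as $(\log x)/x$ decreases for $x\ge3$, each term on the right is eventually at most $1/(K\log n_k)$. Hence $\Psi(c)\le\sum_kn_k^{1-cK/3}\to0$ once $K\ge3(1+\alpha)/c$. The same computation covers Theorem 2 of \cite{JHDF} in its intended range $n_{\min}\gtrsim\log n$.
\end{remark}

The only global quantity left in Theorem \ref{thm:one} is $n$, and peeling removes it. Define
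\[
\chi_k=n_k(p_k-q)^2,\qquad M_k=\sum_{l:\ \chi_l\le\chi_k}n_l\ \le\ n .
\]
Below, $\eps$ is a small absolute constant fixed in the proof.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Iterated Convex Recovery}\\[3pt]
\textbf{Input:} $A$, $q$, and the pairs $(n_k,p_k)$, labeled so that $\chi_1\ge\dots\ge\chi_r$.\\
Set $U=\{1,\dots,n\}$. For $k=1,\dots,r$, round $k$ repeats the following steps, with $f(X)=\ip{A-\frac{p_k+q}2J}{X}$.
\begin{enumerate}
\item Let $R=\{i\in U: e(i,U)\le2qM_k+4\rho_k\}$. Maximize $f(X)$ over matrices supported on $R\times R$ with $X\succeq0$, $X\ge0$, $\tr X=1$. End the round if $R=\emptyset$ or the maximum is below $(\frac12-\eps)\rho_k$.
\item Among the sets $S_i=\{j\in R:X_{ij}\ge X_{ii}/2\}$ with $X_{ii}>0$, let $S$ maximize $f(X_S)$.
\item Apply $S\leftarrow\{j\in R:e(j,S)\ge q|S|+\rho_k/2\}$ a total of $\lceil\log_2n\rceil$ times. Abort if $S=\emptyset$. Otherwise output $S$ and delete it from $U$.
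\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:peel}
There are absolute constants $\eps,C,c>0$ such that, if
\[
\rho_k^2\ge C\,M_k\,q(1-q)\qquad\text{for all }k,
\]
then Iterated Convex Recovery outputs exactly the communities with probability at least $1-C\,\Psi(c)$.
\end{theorem}

The algorithm solves at most $n+r$ semidefinite programs. The next statement shows why we left \eqref{eq:old}. One ambient edge can defeat that program if it joins a small community to a sparse one.

\begin{proposition}\label{prop:fail}
Suppose that $k\ne l$ and some $j\in V_l$ satisfies $e(j,V_k)/n_k>\one_{V_l}^TA\one_{V_l}/n_l^2$. Then $Y^\star$ is not a solution of \eqref{eq:old}.
\end{proposition}

This happens with high probability in Example \ref{ex:counter}. It also happens in Example 3 of \cite{JHDF}, the one with communities of size $\sqrt{\log n}$. The gap in that paper is in the bound on $\mu_{k'k''}$ in its Appendix A.1, which omits the linear term of Bernstein's inequality.

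\subsection{Exactly Recoverable Models}

For disjoint nonempty sets, let $\bar e(S,T)=\one_S^TA\one_T/(|S||T|)$. Let $\phi(x)=\arcsin\sqrt x$. For $S\subsetneq U$ with $|S|\ge2$, define
\[
a(S)=\min_{\emptyset\ne T\subsetneq S}\bar e(T,S\setminus T),\qquad
b_U(S)=\max\Big\{\bar e(S^c,S),\ \max_{j\in U\setminus S}\bar e(\{j\},S)\Big\},
\]
where $S^c$ is the complement in the whole graph. The \emph{score} of $S$ in $U$ is $\sqrt{|S|}\,\big(\phi(a(S))-\phi(b_U(S))\big)$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Non-convex Recovery}\\[3pt]
\textbf{Input:} $A$ and $r$.\\
Set $U=\{1,\dots,n\}$. Repeat $r-1$ times: output a set of largest score in $U$ and delete it from $U$. Then output $U$.
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:hard}
Label the communities so that $I_1\ge\dots\ge I_r$, and let $N_k=n_k+\dots+n_r$. Non-convex Recovery fails with probability at most
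\[
16\sum_{k<r}N_ke^{-I_k/3600}\ \le\ 8\,\Psi(1/7200)^2 .
\]
This remains true if $p_r=q$, that is, if $V_r$ is a set of unaffiliated nodes.
\end{theorem}

By comparison, Theorem 3 of \cite{JHDF} uses all the sizes, and its hypothesis forces $I_k\gtrsim\log n$ for every community.

\subsection{When is Exact Recovery Impossible?}

\begin{theorem}\label{thm:imp}
Let $x_k=n_k\exp(-\rho_k^2/\sigma_k^2)$, with $x_k=0$ if $p_k=1$, and let $\Phi=\sum_kx_k-\max_kx_k$. Draw $(V_1,\dots,V_r)$ uniformly with the given sizes. Every estimator, even one that knows all parameters, fails with probability at least $\frac14\big(\Phi/(\Phi+4)\big)^2$.
\end{theorem}

\begin{remark}
If $p_{\max}\le1-\eta$, then $\rho_k^2/\sigma_k^2\le I_k/\eta$. Exact recovery then requires that $\Psi(1/\eta)$, without its largest term, tend to zero. Some such exemption is needed, by the case $p_r=q$ of Theorem \ref{thm:hard}. It has no effect if, for instance, each pair $(n_k,p_k)$ occurs at least twice. In that case $\Psi(c)\to0$ is sufficient for one constant $c$ and necessary for another.
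\end{remark}

\subsection{Partial Observations}

Suppose each pair is revealed independently with probability $\gamma$, and record hidden pairs as non-edges. The result is again a heterogeneous block model, with probabilities $\gamma p_k$ and $\gamma q$. So \eqref{eq:sdp} succeeds, without knowing $\gamma$, if $\gamma\rho_{\min}^2\ge Cnq$ and $\sum_kn_k\exp(-c\gamma n_k\delta_k^2/p_k)\to0$.

\section{Future Directions}

\paragraph{Unknown parameters and outliers.} Theorem \ref{thm:peel} uses the list of parameters, and neither convex method is shown to tolerate unaffiliated nodes. We do not know whether one algorithm can avoid both restrictions.

\paragraph{The spectral condition.} We do not claim that the condition of Theorem \ref{thm:peel} is necessary for polynomial time. Subgraph counts go below it in some homogeneous models \cite{CMSW,GD}, and it is open how they behave when the $p_k$ differ widely.

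\paragraph{Constants.} Theorems \ref{thm:hard} and \ref{thm:imp} leave a constant factor in the exponent. They also do not settle the case where one community dominates $\Psi$.

\appendix

\section{Proofs for Convex Recovery}

Let $E=A-\E A$, and let $D$ be diagonal with $D_{ii}=p_k$ for $i\in V_k$. Then
\begin{equation}\label{eq:dec}
A=qJ+\sum_k\delta_k\one_{V_k}\one_{V_k}^T+E-D .
\end{equation}
Put $\nu_k=n_kp_k(1-q)$. Since $p_k-q\le p_k(1-q)$,
\begin{equation}\label{eq:chain}
I_k=\rho_k^2/\nu_k\le\rho_k\le\min\{\nu_k,\ n(1-q)\}.
\end{equation}
We first choose $c$ small and then $C$ large, and write $\Psi=\Psi(c)$. Constants in $O(\cdot)$ are absolute and do not depend on $C$. Both theorems are vacuous unless $\Psi\le1/C$, so we assume this. Then every $I_k$ exceeds any absolute constant we wish. Moreover, for every $t$,
\begin{equation}\label{eq:count}
\sum_{l:\ I_l\le t}n_l\le\Psi e^{ct}\le e^{ct}.
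\end{equation}
This inequality takes the place of union bounds over all $n$ nodes.

We use Chernoff's bounds in the following form, for $0<\theta\le1$. A sum of independent Bernoulli variables with mean at most $\mu$ exceeds $(1+\theta)\mu$ with probability at most $e^{-\theta^2\mu/3}$. If its mean is at least $\mu$, it falls below $(1-\theta)\mu$ with probability at most $e^{-\theta^2\mu/2}$. We also need the following special case of \cite[Corollary 3.12 and Remark 3.13]{BvH}.

\begin{lemma}\label{lem:bvh}
There is an absolute $c_0\in(0,\frac12]$ with the following property. Let $Z$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ in absolute value. If $\max_i\sum_j\E Z_{ij}^2\le t^2$, then $\prob(\|Z\|>4t)\le me^{-c_0t^2}$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:one}}

The first lemma controls the number of edges from every node to $V_l$. It pays a factor $n_l$, rather than $n$, by keeping Chebyshev's factor in front of Bernstein's exponential.

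\begin{lemma}\label{lem:deg}
Let $U$ be a fixed set of nodes with $\rho_l^2\ge512\,q(1-q)|U|$, and let $I_l\ge512$. With probability at least $1-32n_le^{-I_l/4096}$, every $i\in U$ satisfies $|(E\one_{V_l})_i|\le\rho_l/16$.
\end{lemma}

\begin{proof}
Let $Z_i=(E\one_{V_l})_i$. Its variance $s_i^2$ is at most $\nu_l$. Put $u=\rho_l/16$ and $\theta=u/(4\nu_l)\le1$. From $e^x\le1+x+x^2$ on $[-1,1]$ we get $\E e^{\pm\theta Z_i}\le e^{\theta^2s_i^2}$, and so
\[
\E\cosh(\theta Z_i)-1\le\theta^2s_i^2e^{\theta^2\nu_l}.
\]
For $z>0$ we have $\sinh(z)/z=\frac12\int_{-1}^1e^{zx}dx\ge\frac14e^{z/2}$. Thus $\cosh y-1=2\sinh^2(y/2)\ge y^2e^{y/2}/32$ for $y>0$. Markov's inequality for $\cosh(\theta Z_i)-1$ gives
\[
\prob(|Z_i|\ge u)\le\frac{32s_i^2}{u^2}\,e^{\theta^2\nu_l-\theta u/2}=\frac{32s_i^2}{u^2}\,e^{-I_l/4096}.
\]
Finally, $\sum_{i\in U}s_i^2\le n_l\big(\nu_l+q(1-q)|U|\big)\le n_lu^2$.
\end{proof}

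Next we bound an ambient block of $E$, with a failure probability that depends only on its number of rows.

\begin{lemma}\label{lem:rect}
Let $T$ be a nonempty union of communities and let $t\ge\max\{\sigma_0,1\}$. Then
$\prob(\|E_{T,T^c}\|>4t)=O(|T|^2e^{-c_0t^2/4})$.
\end{lemma}

\begin{proof}
If $n\le e^{c_0t^2/2}$, apply Lemma \ref{lem:bvh} to $E$ with the blocks $T\times T$ and $T^c\times T^c$ set to zero.

Otherwise let $\bar q=\min\{q,1-q\}$, so that $n\bar q\le2t^2$. We have $E_{T,T^c}=\pm(G-\bar qJ)$, where $G$ has independent Bernoulli entries of mean $\bar q$. Put
\[
\omega=n|T|^2\bar q^2\le4t^4|T|^2/n=O(|T|^2e^{-c_0t^2/4}).
\]
We may assume $\omega\le1$, and then $\|\bar qJ\|\le\sqrt\omega\le t$. Some column of $G$ contains two ones with probability at most $\omega$. Some row contains more than $4t^2$ ones with probability at most $|T|e^{-2t^2/3}$. If neither happens, $GG^T$ is diagonal with entries at most $4t^2$, so $\|G\|\le2t$.
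\end{proof}

We can now bound the noise by a diagonal matrix rather than a multiple of the identity. Sorting the nodes into levels is an idea we take from \cite{LvHY}. For $i\in V_k$ define
\[
v_i=\sqrt{(nq+\rho_k)(1-q)} .
\]

\begin{lemma}\label{lem:weighted}
With probability $1-O(\Psi)$, we have $E\preceq48\diag(v)$.
\end{lemma}

\begin{proof}
For $i\in V_k$, the variances in row $i$ of $E$ sum to at most $(1-q)\E d_i\le v_i^2$. Also $v_i\ge\sigma_0$, and \eqref{eq:chain} gives $v_i^2\ge q\rho_k+(1-q)\rho_k\ge I_k\ge1$.

For integers $a\ge0$ let $T_a=\{i:4^{a-1}<v_i\le4^a\}$. Each $T_a$ is a union of communities, and $|T_a|\le\Psi\exp(c16^a)$ by \eqref{eq:count}. For each nonempty $T_a$, apply Lemma \ref{lem:bvh} to $E_{T_a,T_a}$ and Lemma \ref{lem:rect} to $E_{T_a,T_a^c}$, with $t=4^a$. If $c\le c_0/16$, the total failure probability is $O(\Psi)\sum_a\exp(-c_016^a/8)=O(\Psi)$. Outside this event,
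\[
\|E_{T_a,T_b}\|\le4\cdot4^{\min\{a,b\}}\qquad\text{for all }a,b.
\]
For a vector $x$, put $y_a=2^a\|x_{T_a}\|$. Then
\[
x^TEx\le4\sum_{a,b}2^{-|a-b|}y_ay_b\le12\sum_ay_a^2\le48\sum_iv_ix_i^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
\emph{The weights.} Let $i\in V_k$. Then $\E d_i=nq+\rho_k-p_k$, and $n-1-d_i$ has mean at most $n(1-q)$. By Chernoff's bounds and \eqref{eq:chain}, with probability $1-O(e^{-cI_k})$,
\[
\tfrac23(nq+\rho_k)\le d_i\le2(nq+\rho_k),\qquad n-d_i\le2n(1-q).
\]
A fixed node in a smallest community lies in at least $n/2$ ambient pairs. It therefore has at least $\frac38n(1-q)$ non-neighbors with probability $1-O(\Psi)$. So with probability $1-O(\Psi)$ we have $\frac38(1-q)\le1-d_{\min}/n\le2(1-q)$ and
\[
50v_i\le w_i\le200v_i\qquad\text{for all }i.
\]
For $i\in V_k$ we have $v_i^2\le\sigma_0^2+\rho_k\le\rho_k^2(1/C+1/I_k)$. Hence $w_i+1\le\rho_k/16$ when $C$ is large. We assume these bounds, the conclusion of Lemma \ref{lem:weighted}, and the conclusion of Lemma \ref{lem:deg} for every $l$ with $U=\{1,\dots,n\}$. Together they fail with probability $O(\Psi)$.

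\emph{The certificate.} Its form is the usual one for normalized relaxations \cite{YSC,PA}. Let $\tilde A=A-\diag(w)$. The matrix $P=X^\star$ is an orthogonal projection; let $Q$ be the complementary projection. By \eqref{eq:dec},
\[
Q\tilde AQ=Q\big(E-D-\diag(w)\big)Q,
\]
which is negative definite on the range of $Q$. Define
\[
m_{il}=\frac{(\tilde A\one_{V_l})_i}{n_l},\qquad
\bar m_{kl}=\frac1{n_k}\sum_{i\in V_k}m_{il},\qquad
\alpha_i=m_{ik}-\frac{\bar m_{kk}}2\quad(i\in V_k).
\]
The matrix $H=\tilde A-Q\tilde AQ=\tilde AP+P\tilde A-P\tilde AP$ has entries $H_{ij}=m_{il}+m_{jk}-\bar m_{kl}$ for $i\in V_k$, $j\in V_l$. Set $B_{ij}=\alpha_i+\alpha_j-H_{ij}$. This vanishes when $k=l$.

We have $|m_{il}-p_l|\le\delta_l/8$ for $i\in V_l$, and $|m_{il}-q|\le\delta_l/16$ for $i\notin V_l$. So for $k\ne l$,
\[
B_{ij}\ge\frac{p_k+p_l}2-\frac3{16}(\delta_k+\delta_l)-q-\frac18(\delta_k+\delta_l)=\frac3{16}(\delta_k+\delta_l)>0 .
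\]
Every feasible $X$ therefore satisfies
\[
\ip{\tilde A}{X}=2\sum_i\alpha_i+\ip{Q\tilde AQ}{X}-\ip{B}{X}\le2\sum_i\alpha_i,
\]
with equality for $X^\star$. If equality holds for $X$, then $X$ vanishes between different communities, so $X\one=\one$ gives $XP=P$. Equality also forces $QXQ=0$, hence $XQ=0$. Thus $X=P$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:peel}}

Deleting nodes of high degree and correcting errors by repeated voting are classical devices \cite{AK,FO}. What is specific to our setting is the order of peeling. Among communities with $\chi_l\le\chi_k$, only those of nearly the same size and density as $V_k$ can nearly maximize $f$.

Define
\[
U_k=\bigcup_{l\ge k}V_l,\qquad
L_k=\{l\ge k:\rho_k/2\le\rho_l\le2\rho_k\},\qquad
U_k'=\bigcup\{V_l:l\ge k,\ n_lp_l\le4qM_k+8\rho_k\}.
\]
These sets are deterministic, and $|U_k|\le M_k$.

\begin{lemma}\label{lem:good}
Fix $\eps>0$. If $C$ is large enough, then with probability $1-O(\Psi)$ the following hold for all $k$:
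\begin{enumerate}
\item[(a)] $e(i,V_k)\ge n_kp_k/2$ for $i\in V_k$;
\item[(b)] $e(i,U_k)\le2qM_k+4\rho_k$ for $l\in L_k$ and $i\in V_l$;
\item[(c)] $|(E\one_{V_l})_i|\le\rho_l/16$ for $l\in L_k$ and $i\in U_k$;
\item[(d)] $\|E_{U_k',U_k'}\|+1\le\eps\rho_k/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Chernoff's bound, since $n_kp_k\ge I_k$.

In (b) the mean is at most $qM_k+2\rho_k$, so each inequality fails with probability at most $e^{-2\rho_k/3}$. By \eqref{eq:count}, at most $e^{2c\rho_k}$ nodes are involved for a given $k$. The total for that $k$ is at most $e^{-cI_k}$.

For (c), fix $l$ and take the smallest $k$ with $l\in L_k$. Then $q(1-q)|U_k|\le4\rho_l^2/C$, so Lemma \ref{lem:deg} applies. It covers all larger $k$, because the sets $U_k$ decrease.

For (d), put $t^2=5q(1-q)M_k+8\rho_k$. If $V_l\subseteq U_k'$, then $q(1-q)M_k+\nu_l\le t^2$. So $t^2$ bounds the row sums of variances in $E_{U_k',U_k'}$, and it bounds $I_l$. By \eqref{eq:count}, $|U_k'|\le e^{ct^2}$. Lemma \ref{lem:bvh} bounds the norm by $4t$, except with probability $e^{-(c_0-c)t^2}\le e^{-cI_k}$. Finally, $t^2\le\rho_k^2(5/C+8/I_k)$.
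\end{proof}

Assume (a)--(d). The rest of the argument is deterministic. Consider one pass through steps 1--3 in round $k$, and suppose that $U$ is a union of communities contained in $U_k$. Write $s=n_k$, $\delta=\delta_k$, $\rho=\rho_k$ and $R_l=R\cap V_l$. By (a), $R\subseteq U_k'$. By (b), every $V_l\subseteq U$ with $l\in L_k$ lies in $R$. By \eqref{eq:dec} and (d), on $R\times R$ we have
\begin{equation}\label{eq:F}
A-qJ=\sum_l\delta_l\one_{R_l}\one_{R_l}^T+F,\qquad F=(E-D)_{R,R},\qquad\|F\|\le\eps\rho/2 .
\end{equation}

\begin{lemma}\label{lem:round}
Let $\eps^{1/3}\le\beta\le1/20$. Suppose $X$ is feasible in step 1 and $f(X)\ge(\frac12-\beta^3)\rho$. Then there are a node $i$ with $X_{ii}>0$ and a community $V_l\subseteq R$ with $l\in L_k$ such that
\[
|\delta_l/\delta-1|\le2\beta,\qquad|n_l/s-1|\le3\beta,\qquad|S_i\triangle V_l|\le96\beta s .
\]
\end{lemma}

\begin{proof}
For $V_l\subseteq U$, let $y_l=\chi_l/\chi_k\le1$ and $z_l=\delta/\delta_l$. Then $n_l=y_lz_l^2s$, $\rho_l=y_lz_l\rho$, and
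\[
g_l:=n_l(\delta_l-\delta/2)=\frac\rho2\,y_l\big(1-(1-z_l)^2\big)\le\frac\rho2 .
\]
Call $l$ \emph{near} if $g_l\ge(1-\beta^2)\rho/2$. In that case $y_l\ge1-\beta^2$ and $|z_l-1|\le\beta$. So a near $l$ satisfies the first two claimed bounds, belongs to $L_k$, and has $V_l\subseteq R$.

For nonempty $R_l$, let $x_l=\ip{X_{R_l}}{X}$, so that $0\le x_l\le\sum_{i\in R_l}X_{ii}$. Let $\xi=1-\sum_{l\text{ near}}x_l$. Let $s\zeta$ be the sum of $X_{ij}$ over ordered pairs in different communities. If $l$ is not near, then $|R_l|(\delta_l-\delta/2)\le\max\{g_l,0\}\le(1-\beta^2)\rho/2$. By \eqref{eq:F},
\[
f(X)=\sum_l|R_l|(\delta_l-\delta/2)x_l-\frac{\rho\zeta}2+\ip{F}{X}\le\frac\rho2\,(1-\beta^2\xi-\zeta+\eps).
\]
Hence $\beta^2\xi+\zeta\le3\beta^3$, and so $\xi+\zeta\le3\beta$.

Write $X_{ij}=\ip{u_i}{u_j}$. Since near communities have $n_l\le2s$,
\[
\sum_{l\text{ near}}\ \sum_{i,j\in V_l}\|u_i-u_j\|^2=\sum_{l\text{ near}}2n_l\Big(\sum_{i\in V_l}X_{ii}-x_l\Big)\le4s\xi .
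\]
Let $l$ be near, and let $i\in V_l$ with $X_{ii}>0$. If $j\in V_l\setminus S_i$, then $\ip{u_i}{u_i-u_j}>X_{ii}/2$, so $X_{ii}\le4\|u_i-u_j\|^2$. If $j\in S_i\setminus V_l$, then $X_{ii}\le2X_{ij}$. Therefore
\[
\sum_{l\text{ near}}\ \sum_{i\in V_l}X_{ii}\,|S_i\triangle V_l|\le16s\xi+2s\zeta\le48\beta s .
\]
The weights $X_{ii}$ in this sum total at least $1-\xi\ge\frac12$. The last bound follows by averaging.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:peel}]
Suppose step 1 does not end the round. Apply Lemma \ref{lem:round} with $\beta=\eps^{1/3}$. By \eqref{eq:F}, the resulting set satisfies
\[
f(X_{S_i})\ge\delta_l\frac{|S_i\cap V_l|^2}{|S_i|}-\frac\delta2|S_i|-\frac{\eps\rho}2\ge\big(\tfrac12-C_1\eps^{1/3}\big)\rho
\]
for an absolute constant $C_1\ge1$ and all small $\eps$. The set $S$ chosen in step 2 satisfies the same bound. Apply the lemma again, to $X_S$, with $\beta^3=C_1\eps^{1/3}$. All candidate sets of $X_S$ equal $S$. So if $\eps$ is a small enough absolute constant, some $V_l\subseteq R$ with $l\in L_k$ satisfies
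\[
\delta_l/\delta,\ n_l/s\in[0.99,1.01],\qquad|S\triangle V_l|\le s/64 .
\]

Now let $S\subseteq R$ be any set with $m=|S\triangle V_l|\le s/64$. For $j\in R_h$, \eqref{eq:F} gives
\[
e(j,S)-q|S|=\delta_h|S\cap V_h|+(F\one_{V_l})_j+\big(F(\one_S-\one_{V_l})\big)_j .
\]
If $h=l$, the first term is at least $7\rho/8$. If $h\ne l$, it is at most $\delta_h\sqrt{n_hm}\le\sqrt{\chi_ks}/8=\rho/8$. By (c), the second term is at most $\rho_l/16+1\le\rho/8$ in absolute value. So the update in step 3 can misplace $j$ only if the third term is at least $\rho/4$ in absolute value. The number of such $j$ is at most
\[
\frac{\|F\|^2m}{(\rho/4)^2}\le4\eps^2m\le m/2 .
\]
Step 3 therefore ends with $S=V_l$, and $U$ remains a union of communities.

As long as $V_k\subseteq U$, we have $V_k\subseteq R$ and $f(X_{V_k})\ge(1-\eps)\rho/2$, so the round continues. (For this reason it is enough to solve step 1 to additive accuracy $\eps\rho/2$.) When round $k$ ends, $U\subseteq U_{k+1}$. The theorem follows by induction on $k$.
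\end{proof}

\subsection{Proof of Proposition \ref{prop:fail}}

For $t>0$ let $\gamma=(2tn_k+t^2)/n_l^2$, $u=\one_{V_k}+t\one_{\{j\}}$, and
\[
Y=uu^T+(1-\gamma)\one_{V_l}\one_{V_l}^T+\sum_{h\ne k,l}\one_{V_h}\one_{V_h}^T .
\]
For small $t$ we have $t^2\le\gamma\le1$. Then $Y\succeq0$, its entries lie in $[0,1]$, and $\|Y\|_\star=\tr Y=n+t^2-\gamma n_l\le n$. Its entries have the same sum as those of $Y^\star$. So $Y$ is feasible, and as $t\to0$,
\[
\ip{A}{Y-Y^\star}=2tn_k\Big(\frac{e(j,V_k)}{n_k}-\frac{\one_{V_l}^TA\one_{V_l}}{n_l^2}\Big)+O(t^2)>0 .\qquad\square
\]

\section{Proofs for Recoverability and Non-recoverability}

\subsection{Proof of Theorem \ref{thm:hard}}

By Jensen's inequality, the Kullback--Leibler divergence between Bernoulli laws satisfies
\[
D_{\rm KL}(x,y)\ge-2\log\Big(\sqrt{xy}+\sqrt{(1-x)(1-y)}\Big)=-2\log\cos\big(\phi(x)-\phi(y)\big)\ge\big(\phi(x)-\phi(y)\big)^2 .
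\]
Hoeffding's inequality \cite[Theorem 1]{Hoe} bounds by $e^{-mD_{\rm KL}(x,y)}$ the probability that an average of $m$ independent $[0,1]$-valued variables, with expectation $y$, lies at or beyond $x$. Hence, for fixed disjoint $S$ and $T$,
\begin{equation}\label{eq:hoe}
\prob\big(|\phi(\bar e(S,T))-\phi(\E\bar e(S,T))|>z\big)\le2e^{-|S||T|z^2}.
\end{equation}
Moreover, $\sin(\phi(p_k)-\phi(q))=\delta_k/\big(\sqrt{p_k(1-q)}+\sqrt{q(1-p_k)}\big)$, which gives
\begin{equation}\label{eq:gap}
\sqrt{n_k}\,\big(\phi(p_k)-\phi(q)\big)\ge\tfrac12\sqrt{I_k}.
\end{equation}

Fix $k<r$. In the present labeling put $U_k=V_k\cup\dots\cup V_r$, $N=N_k\ge4$ and $\eta=\sqrt{I_k}/10$. Let $\mathcal F_m$ be the family of subsets of $U_k$ that differ in at most $2m$ nodes from one of $\emptyset,U_k,V_k,\dots,V_r$. For $m\ge1$,
\[
|\mathcal F_m|\le(N/2+2)(N+1)^{2m}\le N^{4m}.
\]

\emph{Sets that are not communities.} Let $S\subsetneq U_k$ have size $s\ge2$ and not be a community. We assign to $S$ a cut of $S$ and a nonempty witness set $W$ disjoint from $S$.
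\begin{enumerate}
\item No community contains more than $2s/3$ nodes of $S$. Group the pieces $S\cap V_l$ into two sides of size at least $s/3$ each. Use this cut, and $W=S^c$.
\item Some $T=S\cap V_l$ has more than $2s/3$ nodes, and $|S\setminus V_l|\ge|V_l\setminus S|$. Use the cut $(T,S\setminus T)$, and $W=S^c$.
\item Some $T=S\cap V_l$ has more than $2s/3$ nodes, and $|S\setminus V_l|<|V_l\setminus S|$. Fix $T_1\subset T$ of size $\lfloor|T|/2\rfloor\ge2s/9$. Use the cut $(T_1,S\setminus T_1)$, and $W=V_l\setminus S$.
\end{enumerate}
The expected density of the cut is at most $\E\bar e(W,S)$. Indeed, in cases 1 and 2 it equals $q$. In case 3 it equals
\[
q+\delta_l\frac{|T|-|T_1|}{s-|T_1|}\le q+\delta_l\frac{|T|}s=\E\bar e(W,S).
\]
Also $b_U(S)\ge\bar e(W,S)$ for every union of communities $U\supsetneq S$, since $W\subseteq U\setminus S$ in case 3.

Each of the two densities attached to $S$ averages at least $ms/9$ entries of $A$, for some $m\ge1$ with $S\in\mathcal F_m$. For the cut, take $m=s$ in cases 1 and 3, and $m=|S\setminus V_l|$ in case 2. For the witness, take $m=|W|$. Apply \eqref{eq:hoe} with $z=\eta/\sqrt s$ to all these densities. Except with probability $4\sum_{m\ge1}N^{4m}e^{-m\eta^2/9}$, every such $S$ then has score at most $2\eta$ in every union of communities $U\supsetneq S$.

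\emph{The set $V_k$.} It has at most $N^m$ cuts whose smaller side has $m$ nodes. Each has expected density $p_k$ and at least $mn_k/2$ pairs. The value $b_{U_k}(V_k)$ is a maximum of at most $N$ densities, each with mean $q$ and at least $n_k$ pairs. Apply \eqref{eq:hoe} with $z=\eta/\sqrt{n_k}$, and use \eqref{eq:gap}. Except with probability $4\sum_{m\ge1}N^me^{-m\eta^2/2}$, the score of $V_k$ is at least $5\eta-2\eta=3\eta$ in every $U$ with $V_k\subsetneq U\subseteq U_k$.

\emph{Conclusion.} We may assume $Ne^{-I_k/3600}\le1/16$. The two exceptional events then have total probability at most $16N^4e^{-I_k/900}\le16Ne^{-I_k/3600}$. Suppose that none of them occurs for any $k<r$. Let $U$ be a union of at least two communities, and let $k$ be the smallest index present. Then $V_k\subsetneq U\subseteq U_k$, so $V_k$ outscores every set that is not a community. By induction, every set removed by the algorithm is a community.

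For the second bound, let $c=1/7200$. The ordering gives $N_ke^{-cI_k}\le\Psi(c)$, and $\sum_ke^{-cI_k}\le\Psi(c)/2$. We never used $p_r>q$. \qed

\subsection{Proof of Theorem \ref{thm:imp}}

We use the second moment method to compare the model with one in which two nodes have lost their community. Assume $\Phi>0$. Assign the indices with $x_k>0$ one at a time to two groups, always to the group with the smaller current sum of $x_k$. The final sums $Z_1,Z_2$ differ by at most $\max_kx_k$, so both are at least $\Phi/2$.

Put $\lambda_k=\delta_k^2/(p_k(1-p_k))$, so that $n_k\lambda_k=\rho_k^2/\sigma_k^2$. For $i\in V_k$ with $k$ in group $a$, let $\mu_i=e^{-n_k\lambda_k}/Z_a$. These weights sum to one over the nodes of each group.

Define a law $\mathbb Q$ as follows. Draw the communities uniformly. Draw one node from each group, independently, with probabilities $\mu$. Generate the graph as usual, except that every pair containing a chosen node is an edge with probability $q$. Now exchange the communities, and the roles, of the two chosen nodes. This involution preserves the probability of the choices and the conditional law of the graph. It changes the partition, because all $n_k\ge2$. Hence every estimator fails with $\mathbb Q$-probability at least $\frac12$.

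Given the communities, the likelihood ratio of the graph under $\mathbb Q$ with respect to $\prob$ is $L_1L_2$. Here $L_a=\sum_i\mu_i\Lambda_i$, summed over the nodes of group $a$, and for $i\in V_k$,
\[
\Lambda_i=\prod_{j\in V_k\setminus\{i\}}\Big(\frac q{p_k}\Big)^{A_{ij}}\Big(\frac{1-q}{1-p_k}\Big)^{1-A_{ij}} .
\]
Each factor has mean $1$ and second moment $1+\lambda_k$. So $\E\Lambda_i^2\le e^{n_k\lambda_k}$. For $i\ne j$, $\E\Lambda_i\Lambda_j$ equals $1+\lambda_k$ if both nodes lie in $V_k$, and $1$ if they lie in different communities. Since $x_k\lambda_k=n_k\lambda_ke^{-n_k\lambda_k}\le1$,
\[
\E L_a^2\le1+\frac1{Z_a}+\sum_{k\text{ in group }a}\frac{x_k^2\lambda_k}{Z_a^2}\le1+\frac2{Z_a}\le1+\frac4\Phi .
\]
Given the communities, $L_1$ and $L_2$ are independent. By the Cauchy--Schwarz inequality,
\[
\tfrac12\le\mathbb Q(\text{failure})\le\sqrt{\prob(\text{failure})}\,(1+4/\Phi).\qquad\square
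\]

\section{Computations for the Examples}\label{app:ex}

\paragraph{Example \ref{ex:counter}.} The quantities $\rho_1,\sigma_1^2,I_1$ have order $n^{1/3}$, and $\rho_2,\sigma_2^2,I_2$ have order $n^{1/2}$. Also $\sigma_0^2\le1$ and $(p_{\min}-q)^2/(q(1-q))\to1$. So Theorem \ref{thm:one} applies. The conditions \eqref{eq:oldcond} hold even with $\log n$ in place of $\log n_k$ and $\log n_{\min}$, which gives the hypotheses of \cite[Theorem 2]{JHDF} as well.

The expected number of ambient edges has order $n^{1/3}$. So with high probability some $j\in V_2$ has $e(j,V_1)/n_1\ge n^{-1/3}$, while $V_2$ has density at most $2n^{-1/2}$. Proposition \ref{prop:fail} applies.

Example 3 of \cite{JHDF} behaves in the same way. There a community of size $\sqrt{\log n}$ sends order $\log^{3/2}n$ edges to communities whose densities are $O(\log n/\sqrt n)$, far below $1/\sqrt{\log n}$.

\paragraph{Example \ref{ex:tiny}.} We have $\sigma_0^2\le\log n$. The tiny communities have $\rho_k\ge I_k\ge K\sqrt{\log n}/4$. The others have $I_k\ge\rho_k^2/(\rho_k+nq)\ge(K/2)\log n$. For large $K$ the hypothesis of Theorem \ref{thm:one} holds, and
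\[
\Psi(c)\le mK\sqrt{\log n}\;e^{-cK\sqrt{\log n}/4}+n^{1-cK/2}\to0 .
\]
If $q=O(1/n)$ and the tiny communities have size $s\to\infty$, then $\sigma_0=O(1)$ and the first term becomes $mse^{-cs/4}$.

\paragraph{Example \ref{ex:dense}.} Here $\delta_k\in[\frac14,\frac12]$, so $\chi_l\le\chi_k$ implies $n_l\le4n_k$. There are at most $4n_k/K$ such $l$, and so $M_k\le16n_k^2/K\le256\rho_k^2/K$. Also $I_k\ge n_k/8$, and the sizes are distinct. Hence $\Psi(c)\le\sum_{j\ge m}je^{-cj/8}\to0$.

\end{document}
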